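\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithmic}

\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Finding the Average MDP with the Right Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average of source MDPs can have the value function of a target task without resembling it in rewards or dynamics. We ask whether such an average can be found from isolated target transitions and simulators of the sources. For policy evaluation with $M$ tasks that share an invariant distribution, the answer depends on the discount factor $\gamma$. The Best Average Transfer algorithm of Lazaric and Restelli always succeeds if and only if $\gamma<1/\sqrt2$. For every $\gamma$, a new algorithm succeeds with $O(\log M)$ target samples and $O(M^\kappa\log M)$ simulator calls, where $\kappa$ does not depend on the accuracy. As $\gamma\to1$, the best exponent achievable by any algorithm is of order $(1-\gamma)^{-1/2}\log\frac1{1-\gamma}$. If signed weights are allowed, it is exactly the least integer $t$ with $\gamma^2+\gamma^{2t}<1$.
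\end{abstract}

\section{Introduction}

Lazaric and Restelli~\cite{LR} showed that fitted Q-iteration on samples drawn from several source tasks, in proportions $\lambda$, aims at the \emph{average} MDP with weights $\lambda$. Their Best Average Transfer (BAT) algorithm chooses $\lambda$ at each iteration so that the average backup of the current iterate is closest to the target backup. Their bounds are small when the target backup can be matched at every iterate. This is much more than transfer requires. If one average MDP has the same \emph{value function} as the target, then solving it solves the target, however different the two Bellman operators are elsewhere. Suppose that such an average exists. Does BAT find it? If not, what does it cost to find it?

Later work that we know of does not answer these questions. Iterative value-aware model learning~\cite{Far} applies the rule of BAT to a general model class, and its guarantee also involves the model error over a whole class of value functions. Results for linear mixture MDPs assume that the target kernel itself is, or is close to, a combination of known kernels~\cite{Modi,ZGS}. A recent bound for transfer in Q-learning involves the largest discrepancy over the iterations~\cite{Luo}. Grimm et al.~\cite{Grimm} study models that only reproduce value functions, under the name of proper value equivalence, but not the cost of finding one in a mixture family. Tournaments~\cite{XJ,vdL} select a value function from a finite list, and could be applied to a net of weights, with the candidates evaluated separately or through trajectory trees~\cite{KMN}. In both cases the number of simulator calls is a power of the number of tasks whose exponent grows without bound with the required accuracy.

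We study policy evaluation when all the tasks share an invariant distribution, so that no difficulty can be blamed on distribution shift. Our contributions are the following.

\begin{itemize}
\item \textit{A threshold for BAT.} For $\gamma<1/\sqrt2$, only the transfer error at the target value function matters. For every $\gamma\ge1/\sqrt2$, BAT fails on a ring of eight states where one source has exactly the right value function.
\item \textit{An algorithm for every discount factor.} Lookahead Transfer (LAT) competes with the best average MDP. Its cost is polynomial in the number of tasks and in the inverse accuracy, and does not depend on the state space.
\item \textit{Lower bounds for all algorithms.} The degree of this polynomial in the number of tasks is optimal for signed weights. For the convex weights of~\cite{LR}, it is optimal up to a constant factor as $\gamma\to1$.
\end{itemize}

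Section~\ref{s:prelim} defines the problem. Sections~\ref{s:bat} and~\ref{s:lat} analyze BAT and LAT, Section~\ref{s:lower} gives the lower bounds, and Section~\ref{s:concl} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{s:prelim}

\textbf{Notation for MDPs.} There are $M$ tasks with a common state space $\X$, a common discount factor $\gamma\in(0,1)$ and a single action. Task $1$ is the target and tasks $2,\dots,M$ are the sources. Task $m$ has a reward function $R_m:\X\to[-1,1]$, a kernel $P_m$ and a Bellman operator $\T_mV=R_m+\gamma P_mV$. The fixed point of $\T_1$ is $V^*$. For weights $\lambda=(\lambda_2,\dots,\lambda_M)$ that sum to one, let $P_\lambda=\sum_m\lambda_mP_m$ and $\T_\lambda=\sum_m\lambda_m\T_m$. The weights range over a known compact set $\Lambda$, of one of two kinds.
\begin{itemize}
\item \emph{Convex mixtures:} $\Lambda$ is the simplex, as in~\cite{LR}. We then set $L=1$.
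\item \emph{Linear mixtures with bound $L$:} for every $\lambda\in\Lambda$, $\|\lambda\|_1\le L$ and $P_\lambda$ is a transition kernel.
\end{itemize}
The fixed point of $\T_\lambda$ is $V_\lambda$.

\begin{assumption}\label{a:inv}
There is a known distribution $\mu$ with $\mu P_m=\mu$ for all $m$.
\end{assumption}

\textbf{Notation for function spaces.} Norms and inner products of functions are those of $L_2(\mu)$. Assumption~\ref{a:inv} is in force throughout. By Jensen's inequality, it implies that $P_m$ and $P_\lambda$ ($\lambda\in\Lambda$) have operator norm at most one. The transfer error of~\cite{LR} is $\E_\lambda(V)=\|\T_1V-\T_\lambda V\|^2$. We write $\Pi$ for the orthogonal projection on a linear space $\F$ and $T$ for truncation to $[-\frac1{1-\gamma},\frac1{1-\gamma}]$. Finally,
\[
\opt=\min_{\lambda\in\Lambda}\|V_\lambda-V^*\|,\qquad \delta=\sqrt{1-\gamma^2}.
\]

\textbf{Problem setup.} A \emph{target sample} is an independent triple $(X,R_1(X),Y)$ with $X\sim\mu$ and $Y\sim P_1(\cdot|X)$. A \emph{source call} at a state $x$ and a source $m$, both chosen adaptively, returns $R_m(x)$ and a draw from $P_m(\cdot|x)$. These are the two kinds of data that BAT uses.

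\begin{definition}
\textbf{(Accurate learner)} A learner is $(C,\epsilon)$-accurate with budget $(S,N)$ if, on every instance with $M$ tasks, it uses at most $S$ target samples and $N$ source calls, and with probability at least $2/3$ returns $\hat\lambda\in\Lambda$ with
$\|V_{\hat\lambda}-V^*\|\le C\,\opt+\epsilon$.
\end{definition}

The budget may depend on $M,\gamma,L,C,\epsilon$, but not on the state space.

\section{Best Average Transfer Algorithm}\label{s:bat}

BAT projects $\T_1V$ on the convex set $\{\T_\lambda V:\lambda\in\Lambda\}$. This set moves with $V$ and need not contain $V^*$, so the projection can increase the error. The following elementary lemma limits the increase.

\begin{lemma}\label{l:proj}
Let $\K\subset L_2(\mu)$ be compact and convex, let $a\in L_2(\mu)$, and let $c\in\K$ satisfy $\|a-c\|^2\le\min_{f\in\K}\|a-f\|^2+\zeta^2$. Then for every $b\in\K$,
\[
\|c-V^*\|\le\big(\|a-V^*\|^2+\|b-V^*\|^2\big)^{1/2}+\zeta .
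\]
\end{lemma}

We consider BAT with an unlimited training set. At iteration $k$ it chooses $\lambda^k$ in the simplex with $\E_{\lambda^k}(V^{k-1})\le\min_\lambda\E_\lambda(V^{k-1})+\zeta^2$ and sets $V^k=T(\Pi\T_{\lambda^k}V^{k-1})$. The tolerance $\zeta$ accounts for the finite auxiliary set.

\begin{theorem}\label{t:bat}
(a) If $\gamma<1/\sqrt2$, then
\[
\|V^k-V^*\|\le(\sqrt2\gamma)^k\|V^0-V^*\|+\frac{\|\Pi V^*-V^*\|+\min_\lambda\sqrt{\E_\lambda(V^*)}+\zeta}{1-\sqrt2\gamma}.
\]
(b) If $\gamma\ge1/\sqrt2$, there is an instance with eight states, two sources and $\opt=0$ on which BAT, with $\F=\mathbb R^\X$, $\zeta=0$ and $V^0=0$, has $\|V^k-V^*\|=8^{-1/2}$ for all $k$.
\end{theorem}

\textbf{Remark 1 (Analysis of the bound).} The propagation bound in~\cite{LR} takes suprema over $\F$ in its approximation and transfer terms. In (a) both terms are evaluated at $V^*$ only, and $\min_\lambda\sqrt{\E_\lambda(V^*)}\le2\,\opt$.

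\textbf{Remark 2 (The counterexample).} The target walks clockwise on a ring. One source walks counterclockwise and has the same value function. The other has no reward at all. BAT puts all its weight on the second source forever.

\section{Lookahead Transfer Algorithm}\label{s:lat}

In Lemma~\ref{l:proj}, the point $a=\T_1V$ has error at most $\gamma\|V-V^*\|$. We therefore obtain a contraction if $\K$ contains a point that reduces the error by a factor $\theta<\delta$. LAT enlarges $\K$ by composing sources until this holds.

Given operators $\Psi_2,\dots,\Psi_M$, a depth $\kappa$ and a radius $B$, associate with each word $w=(m_0,\dots,m_r)$ of sources, $0\le r<\kappa$, a function $g_w$, and define a convex set:
\[
g_w=\Psi_{m_r}\cdots\Psi_{m_1}(\T_{m_0}V-V),\qquad
\K(V)=\Big\{V+\sum_wc_wg_w:\ \|c\|_1\le B\Big\}.
\]
There are at most $M^\kappa$ words.

\begin{lemma}\label{l:look}
For each choice below, every $V$ and every $\lambda\in\Lambda$, there is $b\in\K(V)$ with $\|b-V_\lambda\|\le\theta\|V-V_\lambda\|$.
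\begin{itemize}
\item[(a)] For linear mixtures: $\Psi_m=\gamma P_m$, $B=\kappa L^\kappa$ and $\theta=\gamma^\kappa$.
\item[(b)] For convex mixtures: $\Psi_m=q(P_m-qI)(I-qP_m)^{-1}$ with $q=\gamma/(1+\delta)$, $B=3^\kappa/\delta$ and $\theta=e^{-\delta(\kappa-1)}/\delta$.
\end{itemize}
\end{lemma}

The least depths for which $\theta<\delta$ are, respectively,
\[
t(\gamma)=\min\{t\ge1:\gamma^2+\gamma^{2t}<1\},\qquad
\kappa^+(\gamma)=\Big\lfloor\frac2\delta\log\frac1\delta\Big\rfloor+2 .
\]
LAT (Figure~\ref{f:lat}) stores only the coefficients of its iterates. It estimates their values by rollouts in the sources.

\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}\small
\begin{algorithmic}
\STATE \textbf{Input:} $\Psi_m$, $\kappa$, $B$ as in Lemma~\ref{l:look}, number of iterations $K$. Set $V^0=0$.
\FOR{$k=1,\dots,K$}
\STATE Draw fresh target samples, and let $g_w$ be the functions associated with $V^{k-1}$
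\STATE Estimate $G_{ww'}=\ip{g_w}{g_{w'}}$ and $u_w=\ip{g_w}{\T_1V^{k-1}-V^{k-1}}$ by source rollouts from the sampled states
\STATE Find $\hat c$ minimizing $c^\top\hat Gc-2c^\top\hat u$ over $\|c\|_1\le B$, and set $V^k=V^{k-1}+\sum_w\hat c_wg_w$
\ENDFOR
\STATE Return $\hat\lambda\in\Lambda$ minimizing a similar estimate of $\|\T_\lambda V^K-V^K\|^2$
\end{algorithmic}
\end{minipage}}
\caption{The Lookahead Transfer (LAT) algorithm.}\label{f:lat}
\end{figure}

\begin{theorem}\label{t:upper}
Let $\kappa=t(\gamma)$ for linear mixtures and $\kappa=\min\{t(\gamma),\kappa^+(\gamma)\}$ for convex mixtures. There is $C=C(\gamma)$ such that, for every $\epsilon\in(0,1)$, LAT is $(C,\epsilon)$-accurate with budget
\[
S\le c\log M,\qquad N\le c\,M^\kappa\log M .
\]
The constant $c$ depends only on $\gamma,L,\epsilon$, and is polynomial in $1/\epsilon$ for fixed $\gamma$ and $L$.
\end{theorem}

\textbf{Remark 1 (Why convexity helps).} The exponent counts the choices of a source along a rollout, not the length of the rollout. In Lemma~\ref{l:look}(b), each choice is followed for about $1/\delta$ steps, and the resulting bias is cancelled by signed combinations. The cancellation is Peaceman--Rachford splitting~\cite{LM}. Its square-root dependence on the condition number is known~\cite{Gis}, and is used to save communication rounds in federated optimization~\cite{PW}. LAT does not run this iteration, which would require the unknown weights. It only needs $\K(V)$ to contain the result.

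\textbf{Remark 2 (Target trajectories).} Suppose that the target provides trajectories of length $t=t(\gamma)$ started from $\mu$. Then we can project $\T_1^tV$ in place of $\T_1V$. The proof of Theorem~\ref{t:upper} applies with $\kappa=1$ and contraction factor $(\gamma^{2t}+\gamma^2)^{1/2}$, so $O(M\log M)$ calls suffice for every $\gamma$.

\section{Lower Bounds}\label{s:lower}

With isolated target transitions, the growth of the exponent cannot be avoided.

\begin{theorem}\label{t:lower}
Consider either of the following cases.
\begin{itemize}
\item[(a)] Linear mixtures with bound $L\ge2t(\gamma)-1$, and $\kappa=t(\gamma)$.
\item[(b)] Convex mixtures, and any even $\kappa\ge2$ such that
\begin{equation}\label{e:cond}
\sqrt{2\kappa}\;\frac{\sinh y}{y}\le\frac1{\delta^2},\qquad\text{where } y=\frac{\pi\kappa\delta}{\gamma}.
\end{equation}
\end{itemize}
For every $C\ge1$ there are $\epsilon,c>0$ such that, for all large $M$, every $(C,\epsilon)$-accurate learner has $N\ge cM^\kappa$, whatever its budget $S$ of target samples.
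\end{theorem}

\textbf{Remark 1 (The optimal exponents).} For linear mixtures with $L\ge 2t(\gamma)-1$, the optimal exponent is exactly $t(\gamma)$. It jumps from $1$ to $2$ at $\gamma=1/\sqrt2$, so the point where BAT fails is a threshold for all algorithms in that class. For convex mixtures, taking logarithms in~\eqref{e:cond} shows that, as $\gamma\to1$, the optimal exponent lies between
\[
\Big(\frac3{2\pi}-o(1)\Big)\frac{\log(1/\delta)}\delta\qquad\text{and}\qquad\big(2+o(1)\big)\frac{\log(1/\delta)}\delta .
\]
In comparison, $t(\gamma)\sim2\log(1/\delta)/\delta^2$. At $\gamma=0.99$ the exponent is $195$ for linear mixtures, and between $10$ and $29$ for convex mixtures.

\textbf{Remark 2 (The hard instances).} The good mixture uses a secret set of $\kappa$ sources. A fraction at least $\delta^2$ of $\|V^*\|^2$ can be observed only by a rollout that uses all of them. The target dynamics use this hidden part to cancel every trace of the visible part. This cancellation is related to the lower bound of Mou, Pananjady and Wainwright~\cite{MPW}, who show that the approximation factor of projected fixed points on a given linear space cannot be improved with few samples. Here the learner chooses its own features adaptively, and it may use nonlinear ones. The instances are finite and $\mu$ is uniform, but the number of states grows with $M$ and with the budget.

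\section{Conclusions}\label{s:concl}

An average MDP with nearly the right value function can always be found from a logarithmic number of target transitions. Matching one backup at a time, as BAT does, is guaranteed to work only for $\gamma<1/\sqrt2$. As $\gamma$ grows, any method must search over larger and larger sets of sources, unless the target provides trajectories. Two questions remain open.
\begin{itemize}
\item \textit{The exact convex exponent.} Our two bounds differ asymptotically by the factor $4\pi/3$.
\item \textit{Control and distribution shift.} The lower bounds hold in any setting that contains ours. The upper bounds use contraction in $L_2(\mu)$, and we have not extended them to several actions under a concentrability assumption.
\end{itemize}

\appendix

\section{Analysis of BAT}

\subsection{Proof of Lemma~\ref{l:proj}}

Translate so that $V^*=0$, and let $p$ be the projection of $a$ on $\K$. Then $\ip{a-p}{f-p}\le0$ for all $f\in\K$. With $f=c$, this gives $\|c-p\|^2\le\|a-c\|^2-\|a-p\|^2\le\zeta^2$. With $f=b$, it gives $\|p-\frac{a+b}2\|\le\|\frac{a-b}2\|$. By the Cauchy--Schwarz inequality and the parallelogram law,
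\[
\|p\|\le\tfrac12\big(\|a+b\|+\|a-b\|\big)\le\big(\|a\|^2+\|b\|^2\big)^{1/2}.\qquad\square
\]

\subsection{Proof of Theorem~\ref{t:bat}}

(a) Let $\rho_k=\|V^k-V^*\|$ and $c=\T_{\lambda^k}V^{k-1}$. Truncation does not increase the distance to $V^*$, so $\rho_k\le\|\Pi V^*-V^*\|+\|c-V^*\|$. Apply Lemma~\ref{l:proj} with $a=\T_1V^{k-1}$ and $b=\T_\lambda V^{k-1}$, for any $\lambda$. We have $\|a-V^*\|\le\gamma\rho_{k-1}$ and $\|b-V^*\|\le\gamma\rho_{k-1}+\sqrt{\E_\lambda(V^*)}$. Hence
\[
\|c-V^*\|\le\sqrt2\gamma\rho_{k-1}+\sqrt{\E_\lambda(V^*)}+\zeta,
\]
and the bound follows by induction.

(b) Let $\X=\mathbb Z/8\mathbb Z$ with $\mu$ uniform, and let $f(x)=\frac12\cos(\pi x/4)$, so that $\|f\|^2=1/8$. The kernels $P_1$ and $P_3$ send $x$ to $x+1$, and $P_2$ sends $x$ to $x-1$. Let $R_m=f-\gamma P_mf$ for $m=1,2$, and $R_3=0$. Tasks $1$ and $2$ both have value function $f$. Moreover,
\[
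\ip{R_1}{R_2}=\big(1-2\gamma\cos\tfrac\pi4+\gamma^2\cos\tfrac\pi2\big)\|f\|^2=(1-\sqrt2\gamma)\|f\|^2\le0 .
\]
Thus $\E_\lambda(0)=\|R_1-\lambda_2R_2\|^2$ has the unique minimizer $\lambda_2=0$, and BAT maps $0$ to $\T_30=0$. \qed

\section{Analysis of LAT}

\subsection{Proof of Lemma~\ref{l:look}}

Let $e=V_\lambda-V$ and $d=\sum_m\lambda_m(\T_mV-V)=(I-\gamma P_\lambda)e$.

(a) Take $b=\T_\lambda^\kappa V=V+\sum_{r<\kappa}(\gamma P_\lambda)^rd$. Its coefficients have $\ell_1$ norm at most $L+\dots+L^\kappa\le B$, and $\|b-V_\lambda\|\le\gamma^\kappa\|e\|$.

(b) For every $f$,
\[
\|(P_m-qI)f\|^2-\|(I-qP_m)f\|^2=(1-q^2)\big(\|P_mf\|^2-\|f\|^2\big)\le0 .
\]
Hence $\|\Psi_m\|\le q=\sqrt{(1-\delta)/(1+\delta)}\le e^{-\delta}$. Let $\Delta_m=(I-\gamma P_m)/\delta$ and $d'=d/\delta=\sum_m\lambda_m\Delta_me$. Since $q=\gamma/(1+\delta)=(1-\delta)/\gamma$, we have $\Psi_m=(I-\Delta_m)(I+\Delta_m)^{-1}$.

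For a family of functions $x=(x_m)$, write $\bar x=\sum_m\lambda_mx_m$ and $\|x\|_\lambda^2=\sum_m\lambda_m\|x_m\|^2$. Define a map $\Phi$ by
\[
y_m=\Psi_m(x_m+d')+d',\qquad \Phi(x)_m=2\bar y-y_m .
\]
The second step preserves $\|\cdot\|_\lambda$, so $\Phi$ is $q$-Lipschitz. The family $x^*_m=e+\Delta_me-d'$ is a fixed point: it gives $y_m=e-\Delta_me+d'$ and $\bar y=e$. Also $\bar x^*=e$, and
\[
\|x^*\|_\lambda^2=\|e\|^2+\frac{\gamma^2}{\delta^2}\sum_m\lambda_m\|(P_m-P_\lambda)e\|^2\le\Big(1+\frac{\gamma^2}{\delta^2}\Big)\|e\|^2=\frac{\|e\|^2}{\delta^2}.
\]
Let $x^r=\Phi^r(0)$ and $b=V+\bar x^{\kappa-1}$. Then $\|b-V_\lambda\|\le\|x^{\kappa-1}-x^*\|_\lambda\le q^{\kappa-1}\|e\|/\delta$.

By induction, each $x^r_m$ is a combination of functions $g_w$ with at most $r$ factors $\Psi$. Its coefficients have $\ell_1$ norm at most $\beta_r$, where $\beta_0=0$ and $\beta_{r+1}=3(\beta_r+2/\delta)$. So $\beta_r=3(3^r-1)/\delta$, and $b\in\K(V)$. \qed

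\subsection{Proof of Theorem~\ref{t:upper}}

\textit{Rollouts.} Call $f$ \emph{$Z$-samplable} if, given $x$, we can produce an unbiased estimate of $f(x)$ that is bounded by $Z$ and uses at most $Z$ source calls in expectation. This property is preserved by the three operations of LAT.
\begin{itemize}
\item If $V$ is $Z$-samplable, then $\T_mV-V$ is $(2Z+1)$-samplable.
\item Each $\Psi_m$ is a series $\sum_ia_iP_m^i$ whose coefficients depend only on $\gamma$ and decay geometrically. In case (b) it is $-q^2I+(1-q^2)\sum_{i\ge1}q^iP_m^i$. To sample $\Psi_mf$, draw $i$ with probability proportional to $|a_i|$, run source $m$ for $i$ steps, sample $f$, and multiply by $\mathrm{sign}(a_i)\|a\|_1$.
\item A combination $\sum_wc_wg_w$ with $\|c\|_1\le B$ is sampled in the same way, by drawing a single word.
\end{itemize}
Hence $V^0,\dots,V^K$ and all their functions $g_w$ are $Z$-samplable with $Z=c_0^{K+1}$, where $c_0\geq 1$ depends only on $\gamma$ and $L$.

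\textit{Estimation error.} Fix $\zeta\in(0,1)$ and condition on the current iterate $V$. Draw $S_0$ fresh target samples $(X,R,Y)$. For each one, produce independent estimates $\hat g_w,\hat g'_w$ of every $g_w(X)$, and $\hat V(X),\hat V(Y)$ of $V(X),V(Y)$. The products $\hat g_w\hat g'_{w'}$ and $\hat g_w(R+\gamma\hat V(Y)-\hat V(X))$ are unbiased for $G_{ww'}$ and $u_w$, and are bounded by $3Z^2$. Let $\hat G,\hat u$ be their averages.

By Hoeffding's inequality and a union bound, for some $S_0=O\big((ZB/\zeta)^4\kappa\log(KM)\big)$, all entries are within $\zeta^2/(6B^2)$ of their means with probability at least $5/6$. This covers the $K$ iterations and the final step. We work on this event.

Up to a term independent of $c$, $\|V+\sum_wc_wg_w-\T_1V\|^2$ equals $c^\top Gc-2c^\top u$. Since $B\ge1$, this quantity is estimated within $\zeta^2/2$ on the $\ell_1$ ball. So $V^k$ minimizes the squared distance to $\T_1V^{k-1}$ over $\K(V^{k-1})$ up to $\zeta^2$.

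\textit{Propagation.} Let $\lambda$ attain $\opt$ and let $\rho_k=\|V^k-V^*\|$. Lemma~\ref{l:look} gives $b\in\K(V^{k-1})$ with $\|b-V^*\|\le\theta\rho_{k-1}+2\,\opt$. By the choice of $\kappa$, $\varrho=(\gamma^2+\theta^2)^{1/2}<1$. Lemma~\ref{l:proj} gives $\rho_k\le\varrho\rho_{k-1}+2\,\opt+\zeta$, and so
\[
\rho_K\le\frac{\varrho^K}{1-\gamma}+\frac{2\,\opt+\zeta}{1-\varrho}.
\]

\textit{Output.} For $\lambda'\in\Lambda$, $\|\T_{\lambda'}V^K-V^K\|^2$ is the quadratic form of $G$ on one-letter words, evaluated at $\lambda'$. Since $L\le B$,
\[
\|\T_{\hat\lambda}V^K-V^K\|\le\|\T_\lambda V^K-V^K\|+\zeta\le2(\rho_K+\opt)+\zeta .
\]
As $\T_{\hat\lambda}$ is a $\gamma$-contraction,
\[
\|V_{\hat\lambda}-V^*\|\le\rho_K+\frac{2(\rho_K+\opt)+\zeta}{1-\gamma}.
\]
This is at most $C(\gamma)\opt+\epsilon$ for $K=O(\log(2/\epsilon))$ and $\zeta$ proportional to $\epsilon$, with constants depending on $\gamma$. Then $Z$ is polynomial in $1/\epsilon$. LAT uses $S=(K+1)S_0$ target samples and at most $S(2M^\kappa+2)Z$ source calls in expectation. Stopping at six times this number adds at most $1/6$ to the failure probability. \qed

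\section{Analysis of the Lower Bounds}

\subsection{Gaussian Libraries}

We first work with unbounded rewards. A state is a pair $(\phi,\xi)\in\mathbb Z/p\mathbb Z\times\mathbb R^D$. Under $\mu$, the \emph{phase} $\phi$ is uniform and $\xi$ is an independent standard Gaussian vector. A matrix $A$ with $\|A\|\le1$ defines the Mehler transition (see~\cite{Jan})
\[
\xi'=A^\top\xi+(I-A^\top A)^{1/2}\nu,\qquad\nu\sim\mathcal N(0,I).
\]
It preserves the standard Gaussian law, and $\mathbb E[\ip v{\xi'}\mid\xi]=\ip{Av}\xi$.

In a \emph{Gaussian library}, source $m$ pays $\ip{b_m(\phi)}\xi$, where $\|b_m(\phi)\|\in\{0,1\}$. It then moves $\xi$ with a matrix $A_m(\phi)$ and increases the phase by one. Suppose we start at $(\phi,\xi)$, apply the sources $m_1,\dots,m_r$ with $r\ge0$, and read the reward of source $m$. The result is $\ip z\xi$ plus a linear function of the transition noises, where
\begin{equation}\label{e:probe}
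z=A_{m_1}(\phi)\cdots A_{m_r}(\phi+r-1)\,b_m(\phi+r).
\end{equation}

\begin{lemma}\label{l:red}
Fix $\gamma,L,\kappa$ and numbers $s_0\ge0$, $h_0>0$ with $h_0^2\ge\delta^2(s_0^2+h_0^2)$. Suppose that for each $\eta>0$ there is $N_0$ such that, for all large $M$, there exist
\begin{itemize}
\item a Gaussian library of $M-1$ sources, with a set $\Lambda$ of mixtures with bound $L$,
\item a subspace $\W\subset\mathbb R^D$ and a finite set $\J$ of size $\Omega(M^\kappa)$,
\item vectors $s_J(\phi)\in\W$ of norm $s_0$ and $h_J(\phi)\in\W^\perp$ of norm $h_0$, for $J\in\J$,
\end{itemize}
with the following properties.
\begin{itemize}
\item[(i)] For each $\phi$, the vectors $h_J(\phi)$, $J\in\J$, are pairwise orthogonal.
\item[(ii)] Each function $F_J(\phi,\xi)=\ip{s_J(\phi)+h_J(\phi)}\xi$ is within $\eta$ of some $V_\lambda$, $\lambda\in\Lambda$.
\item[(iii)] Each vector~\eqref{e:probe} is orthogonal to $h_J(\phi)$ for all but at most $N_0$ values of $J$.
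\end{itemize}
Then the conclusion of Theorem~\ref{t:lower} holds, on finite instances with the sets $\Lambda$ above.
\end{lemma}

\begin{proof}
Given $C$, take $\eta=h_0/(6C+6)$.

\textit{The targets.} Target $J$ keeps the phase fixed. At a given phase write $s=s_J(\phi)$, $h=h_J(\phi)$ and $v=s+h$. The target pays $\ip h\xi$ and moves $\xi$ with the matrix
\[
A=\frac{s_0^2\,\Pi_\W+sh^\top}{\gamma\|v\|^2},
\]
where $\Pi_\W$ is the projection on $\W$. We have $AA^\top=(s_0^4\Pi_\W+h_0^2ss^\top)/(\gamma^2\|v\|^4)$, so $\|A\|\le s_0/(\gamma\|v\|)$. This is at most one by the hypothesis on $s_0$ and $h_0$. Also $\gamma Av=s$, that is, $v=h+\gamma Av$. Hence target $J$ has value function $F_J$.

\textit{Anonymous learners.} Call a learner \emph{anonymous} if it sees only phases and rewards, and calls the sources only at states it has already received or at fresh draws from $\mu$. We compare target $J$ with a reference experiment that does not depend on $J$. In that experiment, the target moves $\xi$ with $A_0=s_0^2\Pi_\W/(\gamma(s_0^2+h_0^2))$ and reports an independent $\mathcal N(0,h_0^2)$ reward.

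Let $Q$ be the projection on $h^\perp$. For a target sample $(\xi,R,\xi')$ at phase $\phi$, the Gaussian vector $(Q\xi,R,Q\xi')$ has the same law in the two experiments. Indeed, $QAQ=A_0=QA_0Q$, and $\ip h\xi$ is uncorrelated with $Q\xi$ and with $\xi'$, since $A^\top h=0$.

Couple the experiments so that they share these vectors, the phases, the fresh draws, the source noises and the learner's randomness. Their observations agree until a source call \emph{hits} $J$. This means that the call descends from one of the two states of a target sample, and that its vector~\eqref{e:probe} is not orthogonal to $h_J(\phi)$. By (iii), each call hits at most $N_0$ values of $J$. So any guess $\hat J$ made after $N$ calls satisfies
\begin{equation}\label{e:hit}
\sum_J\mathbb P_J(\hat J=J)\le\sum_J\big[\mathbb P_0(\hat J=J)+\mathbb P_0(J\text{ is hit})\big]\le1+N_0N .
\end{equation}

\textit{Bounded rewards.} Replace each reward $R$ by $\omega(R)$, where $\omega$ is a step function with finitely many steps that vanishes near $0$. At each phase, the rewards are centered Gaussians of variance $0$, $1$ or $h_0^2$. We can therefore choose $\omega$, independently of $M$, with $\|\omega(R)-R\|\le(1-\gamma)\eta/(2L)$. Every $V_\lambda$ and every target value function then moves by at most $\eta/2$. Inequality~\eqref{e:hit} still holds, because a learner could apply $\omega$ itself.

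\textit{Finite state space.} Fix $M$ and the budget $(S,N)$. Partition $\mathbb R^D$ into cells of equal Gaussian measure, using products of quantile intervals. Define each task on pairs (phase, cell) as follows. Its reward is the value of $\omega(R)$ at a fixed point of the cell. A transition draws a Gaussian point conditioned on the cell, applies the original transition, and records the new phase and cell. All these kernels preserve the uniform law. The construction is linear in the kernel, so $P_\lambda$ remains a kernel for $\lambda\in\Lambda$.

As the partition is refined, the cell diameters tend to zero uniformly on bounded sets. This has two consequences.

First, the conditional expectation on cells tends strongly to the identity, and the rewards converge in $L_2(\mu)$. Hence the value functions converge. The convergence is uniform on $\Lambda$, since each term of the series $\sum_r(\gamma P_\lambda)^r\sum_m\lambda_mR_m$ is polynomial in $\lambda$ and the tails are uniformly small.

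Second, along any fixed sequence of anonymous requests, the phases and rounded rewards converge in law. To see this, use the same transition noises in both models, and note that the Gaussian rewards almost surely avoid the jumps of $\omega$. There are finitely many sequences of requests and finitely many outcomes. So the convergence holds in total variation, uniformly over anonymous learners.

Fix a partition for which this distance is at most $1/12$ for every $J$, and all value functions are within $\eta$ of the original ones.

\textit{General learners.} Make $n$ copies of each state, let every transition choose a uniform copy, and label the states by a uniformly random bijection. A learner meets at most $H=2(S+N)$ states. Each state returned to it has been met before with probability at most $H/n$. A label that it has not met belongs to a uniform unseen state, which is within $H/n$ of a fresh draw in total variation. The label of a new state is uniform among the unused labels, so an anonymous learner can generate it. Hence an anonymous learner can simulate any learner up to total variation $H^2/n$. Take $n\ge12H^2$.

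\textit{Conclusion.} Divide all rewards by $\max|\omega|$, so that they lie in $[-1,1]$, and let $\epsilon=\eta/\max|\omega|$. In the units before this division, (ii) gives $\opt\le3\eta$. So with probability at least $2/3$, a $(C,\epsilon)$-accurate learner returns weights whose value function in the Gaussian library is within $(3C+3)\eta=h_0/2$ of $F_J$. The library does not depend on $J$, and $\|F_J-F_{J'}\|\ge\sqrt2h_0$ for $J\ne J'$ by (i). These weights therefore determine $J$. The simulating anonymous learner has $\mathbb P_J(\hat J=J)\ge1/2$ for every $J$, and~\eqref{e:hit} gives $N\ge(|\J|/2-1)/N_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}(a)}

Let $t=t(\gamma)$ and $p=t$. Among the sources $3,\dots,M$, choose disjoint groups $\mathcal G_\phi$, one for each phase, of size $\lfloor(M-2)/t\rfloor$. For an integer $\ell\ge t$, let $\mathbb R^D$ have an orthonormal basis $(e_w)$ indexed by the words of sources of lengths $1,\dots,\ell$. Let $\W$ be spanned by the words of length less than $t$.

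If $m\in\mathcal G_\phi$, set $b_m(\phi)=e_m$ and $A_m(\phi)e_w=e_{mw}$, read as zero when $w$ has length $\ell$. Otherwise set $b_m(\phi)=0$ and $A_m(\phi)=0$. Thus each source coincides with source $2$ outside its own phase.

Let $\J=\prod_\phi\mathcal G_\phi$. For $J=(j_\phi)$, let $\lambda_J$ give weight $1$ to each $j_\phi$ and weight $1-t$ to source $2$. At phase $\phi$ this mixture coincides with source $j_\phi$. So it is a transition kernel, and $\|\lambda_J\|_1=2t-1$. Let $\Lambda$ be the convex hull of the $\lambda_J$. With $w_r=j_\phi j_{\phi+1}\cdots j_{\phi+r-1}$,
\[
V_{\lambda_J}(\phi,\xi)=\Big\langle\sum_{r=1}^{\ell}\gamma^{r-1}e_{w_r},\ \xi\Big\rangle .
\]
Let $s_J(\phi)$ be the sum of the terms with $r<t$. Let $h_J(\phi)$ be the sum of the other terms, multiplied by $(1-\gamma^{2(\ell-t+1)})^{-1/2}$. Then
\[
s_0^2=(1-\gamma^{2(t-1)})/\delta^2,\qquad h_0^2=\gamma^{2(t-1)}/\delta^2 .
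\]
The condition $h_0^2\ge\delta^2(s_0^2+h_0^2)$ reads $\gamma^{2(t-1)}\ge\delta^2$, which holds by the minimality of $t$.

Any word $w_r$ with $r\ge t$ determines $J$, and each vector~\eqref{e:probe} is zero or a basis vector. This gives (i), and (iii) with $N_0=1$. Property (ii) holds once $\ell$ is large, independently of $M$. Lemma~\ref{l:red} applies. \qed

\subsection{Proof of Theorem~\ref{t:lower}(b)}

\textit{The library.} Let $\mathbb R^D$ have an orthonormal basis $(e_E)$ indexed by the sets $E$ of sources. Define an orthogonal matrix $U_m$ by
\[
U_me_E=\gamma e_E+\delta e_{E\cup\{m\}},\qquad U_me_{E\cup\{m\}}=\gamma e_{E\cup\{m\}}-\delta e_E\qquad(m\notin E).
\]
Set $b_m(\phi)=e_\emptyset$, $A_m(\phi)=U_m$ for $\phi\ne0$, and $A_m(0)=0$. Let $\Lambda$ be the simplex, let $\J$ consist of all sets of $\kappa$ sources, and let $\W=\mathrm{span}\{e_E:|E|<\kappa\}$. For $J\in\J$ put
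\[
U_J=\frac1\kappa\sum_{m\in J}U_m,\qquad v_J=(I-\gamma U_J)^{-1}e_\emptyset .
\]
The vector $v_J$ is a combination of the $e_E$ with $E\subset J$. At every phase, let $h_J$ be its component along $e_J$, and let $s_J=v_J-h_J\in\W$. Their norms depend only on $\gamma$ and $\kappa$, and (i) holds.

Consider the uniform mixture on $J$, at a phase that is $r$ steps before phase $0$, with $0\le r<p$. Its value is $\ip{\sum_{i\le r}(\gamma U_J)^ie_\emptyset}\xi$. So its squared distance to $F_J$ is at most $p^{-1}\sum_{r\ge0}\gamma^{2r+2}/(1-\gamma)^2$. This gives (ii) once $p$ is large, independently of $M$.

A vector~\eqref{e:probe} vanishes if $r\ge p$. Otherwise it involves only the sets $E\subset\{m_1,\dots,m_r\}$. This gives (iii) with $N_0=2^p$.

\textit{The hidden component.} It remains to show that $\|h_J\|^2\ge\delta^2\|v_J\|^2$. Let $(\sigma_m)$ be independent uniform signs, and identify $e_E$ with the random variable $\mathrm i^{|E|}\prod_{m\in E}\sigma_m$, where $\mathrm i^2=-1$. This is an isometry, and it turns $U_m$ into multiplication by $\gamma+\mathrm i\delta\sigma_m$. Hence $v_J$ is a constant multiple of
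\[
f=\frac1{a-\mathrm i\Sigma},\qquad\text{where }\ \Sigma=\sum_{m\in J}\sigma_m,\quad a=\frac{\kappa\delta}\gamma .
\]
Let $x=\pi a/2=y/2$. Since $\kappa$ is even, $\Sigma$ takes even values, each with probability at most $p_0=2^{-\kappa}\binom\kappa{\kappa/2}$. Therefore
\[
\mathbb E|f|^2\le p_0\sum_{r\in\mathbb Z}\frac1{a^2+4r^2}=\frac{p_0\,x\coth x}{a^2}.
\]
Next, apply the identity $\sum_{r=0}^\kappa(-1)^r\binom\kappa r(z+r\tau)^{-1}=\kappa!\,\tau^\kappa/\prod_{r=0}^\kappa(z+r\tau)$ with $z=a-\mathrm i\kappa$ and $\tau=2\mathrm i$. Together with Euler's product for $\sinh$, it gives
\[
\Big|\mathbb E\Big[f\prod_{m\in J}\sigma_m\Big]\Big|=\frac{\kappa!}{a\prod_{r=1}^{\kappa/2}(a^2+4r^2)}=\frac{p_0}{a\prod_{r=1}^{\kappa/2}\big(1+\frac{a^2}{4r^2}\big)}\ge\frac{p_0\,x}{a\sinh x}.
\]
Finally, $p_0\ge1/\sqrt{2\kappa}$, so by~\eqref{e:cond},
\[
\frac{\|h_J\|^2}{\|v_J\|^2}\ge\frac{p_0\,x}{\sinh x\cosh x}=\frac{p_0\,y}{\sinh y}\ge\delta^2 .
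\]
Lemma~\ref{l:red} applies. \qed

\end{document}
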